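# A computational cutoff for continuous-discrete filtering of an unstable signal through a random sensor

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

With its exact gain, the continuous-discrete feedback particle filter (FPF) has Monte Carlo accuracy at all times. We ask whether a real-time filter can do the same. The signal is linear, hyperbolic and unstable, with small process noise. The sensor is a smooth $m$-dimensional Gaussian random field of variance $S$. We admit every algorithm that evaluates the sensor at no more than $N$ points per observation; other operations are not charged. Errors are averaged over the sensor and over time. Let $R$ be the logarithmic growth of unstable volume per sampling period, and let $\rho=S/(e^{2R/m}-1)-1$. For $\rho>0$ the optimal filter is localized and exponentially stable. Nevertheless, for $0<\rho<1$ the error of every algorithm is bounded below by a constant independent of $N$. For $\rho>1$ and large $N$, the best mean $p$-th power error lies between $N^{-\rho-\varepsilon}$ and $N^{-\rho+\varepsilon}$, where $\varepsilon$ tends to zero with the process noise. In particular, for $p\ge2$, the Monte Carlo bound $N^{-p/2}$ can be maintained in the long run if $\rho>p/2$, and cannot if $0<\rho<p/2$.

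**KEYWORDS** Optimal filtering; feedback particle filter; continuous-discrete system; real-time filtering; cutoff rate

## 1. Introduction

A filter estimates the current state of a stochastic system from the noisy observations received so far. Following Bain and Crisan (2009), Chen et al. (2022) ask three things of it: it should be *causal*, *optimal* and available in *real time*. The conditional distribution meets the first two demands. For linear Gaussian systems, the filter of Kalman (1960) meets all three. For nonlinear systems one hopes to meet all three up to a prescribed tolerance. This is the purpose of the particle filter (Gordon et al., 1993), the Yau–Yau algorithm (Yau & Yau, 2008) and the feedback particle filter (FPF) (Yang et al., 2013, 2014).

Chen et al. (2022) studied a slightly modified continuous-discrete FPF for systems with a Lipschitz drift and a $C^2$ sensor. Under assumptions on the control input, they bounded its mean $p$-th power error by a term of order $N^{-p/2}$ plus terms due to the numerical gain. Their constants grow with time. With the exact gain and no modification there is no such growth, since the particles are independent samples from the posterior. It is therefore natural to expect that a good gain approximation, such as those pursued by Wang et al. (2026), gives a time-uniform bound whenever the optimal filter is stable.

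Earlier work supports this expectation. Del Moral and Guionnet (2001) derived time-uniform particle approximations from a strong form of filter stability. Related long-time results cover informative observations (Heine & Crisan, 2008), ergodic signals (van Handel, 2009), and noncompact models under drift or minorization conditions (Whiteley, 2013; Douc et al., 2014; Del Moral et al., 2026). The negative results that we know of concern particular algorithms (Bickel et al., 2008; Gerber, 2025).

The central problem of this paper is the following. *If the optimal filter is stable, can some algorithm with a fixed cost per observation follow it indefinitely, and how accurately?* We answer this for a hyperbolic unstable linear signal with small process noise, observed through a fixed random map, as in terrain-aided navigation. The cost is the number of sensor evaluations, and errors are averaged over the map and over time. Put $S_*=e^{2R/m}-1$, so that $\rho=S/S_*-1$.

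- If $S>S_*$, the optimal filter is localized and exponentially stable.
- If $S_*<S<2S_*$, no algorithm of bounded cost approximates it. The cost at step $n$ must grow roughly like $n^{1/\rho-1}$, and such growth suffices.
- If $S>2S_*$, bounded cost suffices, and the optimal error exponent tends to $\rho$ as the process noise decreases.
- For large $S$ the optimal mean squared error is bounded, while that of every algorithm of bounded cost grows exponentially.

The lower bounds apply to the FPF with any gain computed from sensor values at the particles, and equally to weighted and ensemble filters. They hold already in dimension one.

The exponent $\rho$ comes from coding theory. It is the Pareto exponent of sequential decoding of a random tree code, and $\rho=1$ corresponds to the cutoff rate (Savage, 1966; Jacobs & Berlekamp, 1967; Arıkan, 1996). We borrow the metric of Fano (1963) and the best-first search of Zigangirov (1966) and Jelinek (1969). The value $\rho=0$ corresponds to Shannon capacity. For information constraints on unstable systems, see Sahai and Mitter (2006) and Li et al. (2026). Sequential search was applied to stabilization by Sahai and Palaiyanur (2005) and to road tracking by Coughlan and Yuille (2002).

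The classical decoding bounds concern decoders that walk on a discrete code tree. Here the state is continuous and noisy, the sensor is smooth and time-invariant, the algorithm is arbitrary, and the target is the whole posterior. Three mechanisms bridge this gap.

1. Until an algorithm evaluates the sensor near the true state, the corresponding observations look to it like independent noise. A change of measure turns this into a lower bound for all algorithms.
2. The work of a search over a continuum of trajectories is dominated by a multiplicative cascade. We bound its moments up to any fixed order below $\rho$.
3. An exchange between two copies of the signal converts successful tracking into accuracy in total variation.

**Notations:** $(\mu,\phi)=\int\phi\,d\mu$ and $\|\mu-\mu'\|_{\rm TV}=\sup_B|\mu(B)-\mu'(B)|$. The density of $N(0,vI_m)$ is $\varphi_v$. Positive constants $C,c$ may depend on the model and on fixed exponents. They do not depend on time indices, on the budget, or on the tuning parameters $\eta,n_0,b_0$ of Section 3.1.

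Section 2 describes the system and the admissible filters. Section 3 gives the algorithm and the results, and Section 4 proves the main theorem. Section 5 works out a scalar example, and Section 6 concludes.

## 2. Preliminary

### 2.1 The filtering system

With $t_n=n\Delta t$, consider

$$dX_t=FX_t\,dt+\sigma\,dB_t,\qquad Y_n=h(X_{t_n})+W_n,\quad n\ge1. \tag{1}$$

Here $X_t\in\mathbb R^d$, $X_0\sim N(0,\sigma^2I_d)$, and the $W_n$ are i.i.d. $N(0,I_m)$. The objects $X_0,B,W,h$ are independent.

**Assumption 2.1:** $F$ has no eigenvalue on the imaginary axis, and at least one with positive real part.

**Assumption 2.2:** The sensor is

$$h(x)=\sum_{z\in\mathbb Z^d}g_z\Psi(x-z),\qquad g_z\ \text{i.i.d. } N(0,SI_m),$$

where $\Psi$ is smooth and supported in $[-1,1]^d$, $\Psi(0)=1$, and $\sum_z\Psi(x-z)^2=1$.

Thus $h$ is smooth, $h(z)=g_z$, and $h(x)\sim N(0,SI_m)$ for every $x$. In the variable $X/\sigma$, system (1) has the form considered by Chen et al. (2022). Small $\sigma$ then means that the sensor varies slowly on the scale of the process noise. With $\lambda_1,\dots,\lambda_d$ the eigenvalues of $F$, put

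$$R=\Delta t\sum_i(\operatorname{Re}\lambda_i)_+,\qquad \rho=\frac{S}{e^{2R/m}-1}-1. \tag{2}$$

Write $X_n=X_{t_n}$, and let $\mathscr F_n$ be generated by $h,Y_1,\dots,Y_n$. The optimal filter, which knows all of $h$, is $\pi_n=\mathbb P(X_n\in\cdot\mid\mathscr F_n)$. Expectations include the average over $h$.

### 2.2 Filters with a budget

A *filter with budget* $(N_n)$ knows the law of the model and may use independent randomness. After receiving $Y_n$, it evaluates $h$ and any of its derivatives at no more than $N_n$ adaptively chosen points. It then outputs a probability measure $\hat\pi_n$ or a point estimate. Its memory and arithmetic are unrestricted.

The standard and modified FPF of Chen et al. (2022), with $N$ particles and a fixed number of pseudo-time steps, have budget $O(N)$. So do the bootstrap and ensemble Kalman filters.

For $p\ge1$ we measure the long-run error by

$$\mathcal E_p(\hat\pi)=\sup_\phi\ \limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E\big|(\hat\pi_n,\phi)-(\pi_n,\phi)\big|^p, \tag{3}$$

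where $\phi$ ranges over 1-Lipschitz functions with $|\phi|\le1$. Let $\mathcal E_p^*(N)$ be the infimum of (3) over all filters with constant budget $N$.

The *theoretical* FPF uses the exact gain, so that by design its particles are conditionally i.i.d. with law $\pi_n$. For it, $\mathcal E_p\le C_pN^{-p/2}$ whatever $\rho$ is. Its gain, however, depends on all of $h$.

### 2.3 Decomposition of the signal

Let $A=e^{F\Delta t}$. Then $X_n=AX_{n-1}+\xi_n$, with $\xi_n$ i.i.d. $N(0,\sigma^2\Sigma)$ and $\Sigma>0$. Let $E_+$ be the unstable subspace and $\Pi$ the spectral projection onto it. The determinant of $A$ on $E_+$ is $e^R$.

In the algorithm and the proofs, $|\cdot|$ on $\mathbb R^d$ is a Euclidean norm for which $\Pi$ is orthogonal and $|Au|\ge\Lambda|u|$ on $E_+$, for some $\Lambda>1$. Consequently

$$|A^{r'}u'-A^ru|\ge\Lambda^r(\Lambda|u'|-|u|),\qquad u,u'\in E_+,\quad r'>r\ge0. \tag{4}$$

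We call $u\in E_+$, identified with the sequence $(A^ru)_r$, a *ray*. The *true ray* is $U=\lim_nA^{-n}\Pi X_n$. It has a Gaussian density on $E_+$. We have $X_n=A^nU+\zeta_n$, where

$$\zeta_n=A^n(I-\Pi)X_0+\sum_{1\le k\le n}A^{n-k}(I-\Pi)\xi_k-\sum_{k>n}A^{n-k}\Pi\xi_k.$$

Given $\delta>0$, call time $r$ *calm* if $|\zeta_r|\le\delta$. Let $\nu(I)$ count the times in a finite set $I$ that are not calm.

**Lemma 2.1:** *Given $\delta>0$ and $L,\chi>1$, if $\sigma$ is small enough then $\mathbb E L^{\nu(I)}\le\chi^{|I|}$ for every $I$.*

**Proof:** The sequence $\zeta$ is a convolution of independent Gaussian vectors with a summable kernel. Hence the covariance of $(\zeta_r)_{r\in I}$ has norm at most $C_0\sigma^2$, with $C_0$ independent of $I$ and $\sigma$. Since $\nu(I)\le\delta^{-2}\sum_I|\zeta_r|^2$, the expectation is at most $(1-2C_0\sigma^2\delta^{-2}\log L)^{-d|I|/2}$. ∎

Say that $g_z$ is *used at* $x$ if $x\in z+[-1,1]^d$. Put $r_0=4+\operatorname{diam}[-1,1]^d$. Two unit balls whose centres are more than $r_0-2$ apart use disjoint coefficients. All independence statements about $h$ below rest on this fact.

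## 3. The convergence analysis

### 3.1 A backtracking filter

The filter searches for the true ray, and reads the sensor only near the rays that it tries. Rays are compared through the Fano metric

$$\gamma^0(y,g)=\log\frac{\varphi_1(y-g)}{\varphi_{1+S}(y)}-R'.$$

We use a truncation $\gamma$ of it. For $|y|\le M$, let $\gamma$ be $\gamma^0$ clipped to $[-M,M]$. For $|y|>M$, let $\gamma=-R'$. The constants $M>R'>R$ are fixed in Section 4. Note that $|\gamma|\le M$, and that $\gamma(y,\cdot)$ is Lipschitz uniformly in $y$.

Choose $\eta\in(0,1)$, $b_0\ge r_0+1$, and an integer $n_0\ge1$ with

$$\Lambda^{n_0}(\Lambda-1)\eta\ge2(\Lambda+2)(r_0+1). \tag{5}$$

Draw $b$ uniformly from $[b_0,b_0+1]$. Set

$$\mathcal U=\{u\in E_+:\eta\le|u|\le1/\eta\},\qquad \Gamma_l(u)=\sum_{n_0\le r<l}\gamma\big(Y_r,h(A^ru)\big).$$

To *visit* a pair $(l,u)$ means to read every unread $g_z$ with $|z-A^ru|\le b$ for some $r\in[n_0,l]$. Level $r\ge n_0$ is *open* for $u$ if some completed visit $(l',u')$ has $l'\ge r$ and $|A^r(u-u')|<1$. All lower levels are then open too. Let $l(u)$ be the first level not open for $u$. The *priority* of $u$ is $\Gamma_{l(u)}(u)$. It involves only coefficients already read.

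**Algorithm 1** (step $n$)

1. **Search** (for $n\ge n_0$). Among the $u\in\mathcal U$ with $l(u)\le n$, choose one whose priority is within 1 of the supremum, and visit $(l(u),u)$. Repeat until no such $u$ is left or $N_n$ coefficients have been read in this step. An unfinished visit is abandoned, but its readings are kept.
2. **Posterior.** Let $\mathscr H_n$ be generated by $b$, the observations and the readings so far. Output $\hat\pi_n=\mathbb P(X_n\in\cdot\mid\mathscr H_n)$.
3. **Particles** (optional). Start from $N$ independent copies of $X_0$, with law $\hat\pi_0$. At each step, propagate them independently by the signal equation. Then apply the Knothe–Rosenblatt map from the predicted law of $\hat\pi_{n-1}$ to $\hat\pi_n$. Call their empirical measure $\hat\pi^N_n$.

Completed visits at one level are 1-separated at that level, so the search terminates. For measurability, rays are chosen from a fixed countable dense subset of $\mathcal U$. Almost surely $l(\cdot)$ is always constant near $U$. Hence, whenever $U$ is eligible, the supremum over this subset is at least the priority of $U$. The particles have equal weights and are conditionally i.i.d. with law $\hat\pi_n$.

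### 3.2 Error analysis

Assumptions 2.1 and 2.2 are in force throughout. First, the optimal filter is well behaved.

**Theorem 3.1:** *Let $\rho>0$ and let $\sigma$ be small enough. Then for all $r\ge1$ and $k\ge1$,*

$$\limsup_{n\to\infty}\mathbb E\,\pi_n\big(\{x:|x-X_n|>r\}\big)\le Cr^{-c}, \tag{6}$$

$$\limsup_{n\to\infty}\mathbb E\big\|\mathbb P(X_n\in\cdot\mid\mathscr F_n,X_{n-k})-\pi_n\big\|_{\rm TV}\le Ce^{-ck}. \tag{7}$$

The first measure in (7) is the optimal filter restarted from the exact state $k$ steps earlier. Inequality (7) is what we mean by exponential stability.

**Theorem 3.2 (Main Theorem):** *Let $\rho>0$ and $\varepsilon>0$. There is $\sigma_0>0$ such that the following hold for $0<\sigma\le\sigma_0$ and every $p\ge1$.*

*(a) If $\rho<1$ and $0\le\alpha<1/\rho-1$, every filter with budget $O(n^\alpha)$ has $\mathcal E_p\ge8^{-p-1}$. In particular, $\mathcal E^*_p(N)\ge8^{-p-1}$ for every $N$.*

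*(b) If $\rho\le1$, there are filters with budget $\lceil n^{1/\rho-1+\varepsilon}\rceil$ and arbitrarily small $\mathcal E_p$.*

*(c) For all large $N$, $\mathcal E_p^*(N)\ge N^{-\rho-\varepsilon}$. If $\rho>1$, then also $\mathcal E_p^*(N)\le N^{-\rho+\varepsilon}$ for all large $N$.*

*The upper bounds are attained by Algorithm 1.*

Each moment of the Monte Carlo bound therefore has its own signal-to-noise threshold.

**Corollary 3.1:** *Let $p\ge2$ and $\rho>0$, and let $\sigma$ be small enough. If*

$$S>(1+p/2)\big(e^{2R/m}-1\big),$$

*then Algorithm 1 with budget $N$ and $N$ particles satisfies $\mathcal E_p(\hat\pi^N)\le CN^{-p/2}$. If the reverse strict inequality holds, then $N^{p/2}\mathcal E_p^*(N)\to\infty$.*

**Proof:** The displayed condition says $\rho>p/2$. Apply Theorem 3.2(c) with $\varepsilon<|\rho-p/2|$. Conditionally i.i.d. sampling adds an error of order $N^{-p/2}$. ∎

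For the mean squared error, a high signal-to-noise ratio does not remove the obstruction.

**Theorem 3.3:** *Let $S$ be large enough, and then let $\sigma$ be small enough. Then*

$$\sup_n\mathbb E\big|X_n-\mathbb E[X_n\mid\mathscr F_n]\big|^2<\infty.$$

*On the other hand, every point estimate $\hat x_n$ produced with budget $e^{o(n)}$ satisfies*

$$\liminf_{n\to\infty}\frac1{t_n}\log\mathbb E|\hat x_n-X_n|^2\ge2\max_i\operatorname{Re}\lambda_i.$$

This is the growth rate of the trivial estimate $\hat x_n=0$. By contrast, the ensemble mean of the theoretical FPF has $1+1/N$ times the optimal mean squared error. The proof is in Appendix 1.

**Remark 3.1:** Leaving arithmetic and memory free strengthens the lower bounds. Their proofs also tolerate any finite number of offline evaluations. The upper bounds establish sharpness in the same cost model; we do not bound the arithmetic or memory of Algorithm 1. Nothing here conflicts with finite-horizon convergence results.

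## 4. Proof of the main theorem

Fix $q\in(0,\rho)$, and put $s=1/(1+q)$ and $R_q=\frac m2\log(1+sS)$. The condition $q<\rho$ says that $R_q>R$. Fix $R'\in(R,R_q)$ and put $\kappa=e^{R'-R}>1$. In Steps 2–5, $\sigma$ is small enough for finitely many applications of Lemma 2.1. None of them depends on $\eta$, $n_0$, $b_0$ or the budget.

### 1. Choice of the score

Define

$$\bar\gamma(y,x)=\sup_{|x'-x|\le\delta}\gamma(y,h(x')),\qquad w_t(y)=e^R\sup_x\mathbb E e^{t\bar\gamma(y,x)},\qquad \gamma^*_r=\gamma(Y_r,h(A^rU)).$$

**Lemma 4.1:** *There are $M>R'$, $\delta\in(0,1/2)$ and $\vartheta\in(0,1)$, independent of $\sigma$, with the following properties. First, $w_1\le\vartheta$. Second, at every calm time $r$, each of*

$$e^{-qs\gamma_r^*},\qquad f(Y_r),\qquad f(Y_r)e^{-qs\gamma_r^*} \tag{8}$$

*has conditional expectation at most $\vartheta$ given the signal. Here $f=(\kappa w_s)^q$ or, when $q>1$, $f=w_{qs}$.*

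**Proof:** Let $Z\sim N(0,SI_m)$ be independent of $W_1$, and let $Y=Z+W_1$. Put $w^0_t(y)=e^{R'}\mathbb Ee^{t\gamma^0(y,Z)}$. Then $w_1^0=1$, and a Gaussian integration gives

$$\mathbb E\,w_s^0(Y)^{1+q}=e^{qR'}\int\big(\mathbb E\varphi_1(y-Z)^s\big)^{1/s}dy=e^{q(R'-R_q)}<1. \tag{9}$$

The law of $Z$ given $Y$ has density $e^{\gamma^0+R'}$ with respect to the law of $Z$. Since $1-qs=s$, it follows that $\mathbb E[e^{-qs\gamma^0(Y,Z)}\mid Y]=w^0_s(Y)$. If $q>1$, Hölder's inequality between $t=s$ and $t=1$ gives $w^0_{qs}\le(w^0_s)^{1/q}$.

Without truncation and with $\delta=0$, we have $\kappa w_t=w^0_t$. Each expectation in (8) is then at most $\mathbb E\,w^0_s(Y)^a$ for some $a\in(0,1+q]$. By (9) and Jensen's inequality, this is less than 1.

The strict inequalities persist for large $M$ by dominated convergence, since $e^{t\gamma}\le C+e^{t\gamma^0}$ for $|t|\le1$. For large $M$ we also have $e^R\mathbb Ee^{\gamma(y,Z)}\le e^R(e^{-R'}+e^{-M})<1$.

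Now fix $M$. The function $\gamma$ is bounded and Lipschitz in $g$, and $\mathbb E\sup_{|x'-x|\le1}|\nabla h(x')|$ is bounded in $x$. So taking $\delta>0$ changes $w_t$, and the expectations at calm times, by $O(\delta)$ uniformly. ∎

### 2. Counting the competing rays

Let $i(u)=\sup\{r\ge0:|A^r(u-U)|\le r_0\}$. Call $u\in\mathcal U$ *remote* if $|A^{n_0}(u-U)|>r_0$. For $n_0\le i\le l$ and $j\ge n_0$, put

$$\mathcal C_{i,j,l}=\{u\in\mathcal U:\ \min(i(u),l)=i,\ \ \Gamma_l(u)\ge\Gamma_j(U)-1\}.$$

Let $V_{i,j,l}$ be the largest size of a 1-separated subset of $A^l\mathcal C_{i,j,l}$. Fix an integer $k_0$ with $\Lambda^{k_0}\ge r_0+1$.

**Lemma 4.2:** *For $0<q_0<q$ and $j\ge i-k_0$,*

$$\mathbb E\big[V_{i,j,l}^{q_0};\,U\in\mathcal U\big]\le Ce^{-c(l-i+|j-i|)}. \tag{10}$$

*Almost surely on $\{U\in\mathcal U\}$,*

$$\inf_j\Gamma_j(U)>-\infty,\qquad \sup_{u\ {\rm remote}}\Gamma_l(u)\to-\infty\quad(l\to\infty). \tag{11}$$

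**Proof:** We work on $\{U\in\mathcal U\}$, an event determined by the signal.

*The common past.* Let $L_r$ be the supremum of $|\nabla h|$ within distance $r_0$ of $A^rU$. Put $L^*=\sum_{n_0\le r\le i}\Lambda^{(r-i)/2}L_r$. By Minkowski's inequality, each moment of $L^*$ is bounded uniformly in $i$. If $i(u)\ge i$, then

$$\Gamma_{i+1}(u)-\Gamma_{i+1}(U)\le\sum_{k\ge0}\min(2M,CL^*\Lambda^{-k/2})\le C\log(2+L^*)=:O_i.$$

So each moment of $e^{O_i}$ is bounded uniformly in $i$.

*Reduction to an integral.* Put

$$\mathcal D=\{x\in E_+:|x|\le r_0+1,\ |Ax|\ge r_0-1\},\qquad \bar\gamma_r(x)=\bar\gamma(Y_r,A^rU+A^{r-i}x),$$

$$\Xi_l=\int_{\mathcal D}\prod_{i<r<l}e^{R+s\bar\gamma_r(x)}\,dx.$$

Let $l>i$ and $u\in\mathcal C_{i,j,l}$. The set $\{x:|A^{l-i}x-A^l(u-U)|\le\delta\}$ lies in $\mathcal D$ and has volume $ce^{-R(l-i)}$. Since $j\ge i-k_0$ and $|\gamma|\le M$, on this set

$$\sum_{i<r<l}\bar\gamma_r(x)\ge\sum_{i<r<j}\gamma_r^*-O_i-C.$$

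These sets are disjoint for rays that are 1-separated at level $l$. Therefore

$$V_{i,j,l}\le Ce^{sO_i}\,\Xi_l\prod_{i<r<j}e^{-s\gamma_r^*}. \tag{12}$$

This also holds for $l=i$. In that case $V_{i,j,i}\le C$, and $V_{i,j,i}=0$ unless $\sum_{i<r<j}\gamma^*_r\le O_i+C$.

*Independence.* At times that are not calm, replace $\bar\gamma_r$ by $M$, $\gamma^*_r$ by $-M$, and $w_t(Y_r)$ by $e^{R+tM}$. This only increases the right side of (12). Call the restriction of $h$ to the $\delta$-neighbourhood of $A^rU+A^{r-i}\mathcal D$ the *field at time $r$*.

Given the signal, the fields at times $r>i$ and the pairs $(Y_r,\gamma^*_r)$ at calm times $r>i$ are all independent. For different times this follows from (4) and (5). For equal times it follows from $|A^{r-i}x|\ge r_0-1$ on $\mathcal D$. Let $\mathbb E_*$ and $\|\cdot\|_*$ denote expectation and $L^q$ norm given the signal and these pairs. Then $\mathbb E_*e^{R+t\bar\gamma_r(x)}\le w_t(Y_r)$.

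*Moments of the integral.* For $q\le1$, Jensen's inequality gives

$$\mathbb E_*\Xi_l^q\le C\prod_{i<r<l}w_s(Y_r)^q.$$

For $q>1$ and $l>i$, tile $E_+$ by unit cubes $Q$. Write $\Xi_{l+1}=\sum_Q\Xi^Q$, where $\Xi^Q$ is the part of the integral over $\{x:A^{l-i}x\in Q\}$. This region has volume at most $e^{-R(l-i)}$. By Jensen's inequality,

$$\sum_Q\mathbb E_*(\Xi^Q)^q\le\int_{\mathcal D}\mathbb E_*\prod_{i<r\le l}e^{R+qs\bar\gamma_r(x)}dx\le C\prod_{i<r\le l}w_{qs}(Y_r).$$

Condition also on the fields before time $l$. The $\Xi^Q$ then split into a bounded number of independent families, and their means sum to at most $w_s(Y_l)\Xi_l$. Apply Lemma A.1 to each family, and then Minkowski's inequality:

$$\|\Xi_{l+1}\|_*\le\kappa w_s(Y_l)\|\Xi_l\|_*+C\prod_{i<r\le l}w_{qs}(Y_r)^{1/q}.$$

Iteration yields

$$\mathbb E_*\Xi_l^q\le C(l-i)^{q-1}\sum_{k=i}^{l-1}\ \prod_{i<r\le k}w_{qs}(Y_r)\prod_{k<r<l}(\kappa w_s(Y_r))^q.$$

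In either case, multiply by $\prod_{i<r<j}e^{-qs\gamma_r^*}$ and average given the signal. Let $I=\{r:i<r<\max(j,l)\}$. By Lemma 4.1, each calm time in $I$ contributes a factor at most $\vartheta$. Each other time contributes at most $L\vartheta$, with $L$ independent of $\sigma$. Lemma 2.1, with $\vartheta\chi<1$, gives

$$\mathbb E\Big[\Xi_l^q\prod_{i<r<j}e^{-qs\gamma_r^*};\,U\in\mathcal U\Big]\le C(1+l-i)^q(\vartheta\chi)^{|I|}.$$

Now (10) follows from (12) by Hölder's inequality.

*Proof of (11).* In the same way, $\mathbb E[e^{-qs\Gamma_j(U)};U\in\mathcal U]\le(\vartheta\chi)^{j-n_0}$. This is summable, which gives the first claim. For the second, the volume argument gives

$$\sup_{u\ {\rm remote}}e^{\Gamma_l(u)}\le Ce^{Rn_0}\int_{\mathcal U'}\prod_{n_0\le r<l}e^{R+\bar\gamma(Y_r,A^ru)}du,$$

where $\mathcal U'=\{u\in E_+:\eta/2\le|u|\le2/\eta,\ |A^{n_0}(u-U)|\ge r_0-1\}$.

Condition on the signal, fix $u\in\mathcal U'$, and bound the factors at times that are not calm by constants. Suppose $|u|\ge|U|$. By (4) and (5), the sensor near $A^ru$ is independent of the calm observations up to time $r$ and of the sensor near the earlier points of the ray. We can thus integrate the factors from last to first. Each calm factor gives at most $\sup_yw_1(y)\le\vartheta$.

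If $|u|<|U|$, the same independence holds with time reversed, and we integrate from first to last. By Lemma 2.1, the expectation of the right side is summable in $l$. ∎

Let $\hat u_n\in\mathcal U$ be any random rays. If $\Gamma_n(\hat u_n)\ge\Gamma_n(U)-1$, then $\hat u_n$ is remote or lies in some $\mathcal C_{i,n,n}$. In the second case, $|A^n(\hat u_n-U)|\le r_0\|A\|^{n-i}$. So Lemma 4.2 implies

$$\limsup_n\mathbb P\big(U\in\mathcal U,\ \Gamma_n(\hat u_n)\ge\Gamma_n(U)-1,\ |A^n(\hat u_n-U)|>r\big)\le Cr^{-c}. \tag{13}$$

### 3. Forgetting

The use of two copies of the signal follows Kleptsyna and Veretennikov (2008).

**Lemma 4.3:** *Let $k<n$. Let $\mathscr G$ be generated by $\mathscr F_n$, possibly together with $X_{n-k}$ or $b$. Suppose that $\mathscr H\subset\mathscr G$ determines $Y_1,\dots,Y_n$, a ray $\hat u$, a set $K\subset\mathbb R^d$ and the restriction of $h$ to $K$. Then*

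$$\begin{aligned}\mathbb E\big\|\mathbb P(X_n\in\cdot\mid\mathscr G)-\mathbb P(X_n\in\cdot\mid\mathscr H)\big\|_{\rm TV}\le{}&2\mathbb P\big(X_r\notin K\text{ for some }n-k<r\le n\big)\\&+2\mathbb P\big(|A^n(\hat u-U)|>\Lambda^{k/2}\big)+Ce^{-ck}.\end{aligned}$$

**Proof:** Take two copies of the model that share $\mathscr H$ and are conditionally independent given it. Mark the second by primes. Let $\varpi,\varpi'$ be the two copies of $\mathbb P(X_n\in\cdot\mid\mathscr G)$. By Jensen's inequality it suffices to bound $\mathbb E\|\varpi-\varpi'\|_{\rm TV}$.

Given $\mathscr G\vee\mathscr G'$, the two paths are independent. On the times $n-k<r\le n$, the first has a density of the form

$$f(x_{n-k+1})\prod_{r=n-k+2}^n\mathsf n(x_r-Ax_{r-1})\,\varphi_1(Y_r-h(x_r)),$$

where $\mathsf n$ is the density of $\xi_1$. The second has the same form with $f'$ and $h'$.

Condition further on the unordered pairs $\{X_r,X'_r\}$. Write $X_r-X_r'=\mathsf s_rD_r$, where $D_r$ is determined by the pair and $\mathsf s_r=\pm1$. Suppose all pairs lie in $K$. Since $h=h'$ on $K$, the observation factors do not depend on the signs. The Gaussian factors depend on them through

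$$\exp(\mathsf s_r\mathsf s_{r-1}\Theta_r),\qquad \Theta_r=\tfrac12D_r^{T}(\sigma^2\Sigma)^{-1}AD_{r-1}.$$

So the products $\mathsf s_r\mathsf s_{r-1}$ are independent of each other and of the first sign, with means $\tanh\Theta_r$. The conditional mean of $\mathsf s_n$ therefore has modulus at most $\prod_r|\tanh\Theta_r|$.

For a Borel set $B$, the difference $1_B(X_n)-1_B(X_n')$ is $\mathsf s_n$ times a function of the last pair bounded by 1. Hence

$$\mathbb E\|\varpi-\varpi'\|_{\rm TV}\le\mathbb P(\text{some pair is not contained in }K)+\mathbb E\prod_r|\tanh\Theta_r|.$$

If both copies satisfy $|A^n(\hat u-U)|\le\Lambda^{k/2}$, then $|D_r|\le2+|\zeta_r|+|\zeta_r'|$ for $r\le n-k/2$. By Lemma 2.1, outside probability $Ce^{-ck}$ each copy has at most $k/16$ times in the window that are not calm. Then at least $k/4-2$ indices satisfy $|D_{r-1}|,|D_r|\le3$. At each of them, $|\tanh\Theta_r|$ is bounded by a constant less than 1. ∎

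**Proof of Theorem 3.1:** Let $\hat u_n$ maximize $\Gamma_n$ over $\mathcal U$ to within 1. By (13),

$$\limsup_n\mathbb P(|A^n(\hat u_n-U)|>r)\le Cr^{-c}+\mathbb P(U\notin\mathcal U).$$

The expectation in (6) is at most $2\mathbb P(|A^n\hat u_n-X_n|>r/2)$, and $\zeta_n$ has uniformly Gaussian tails. For (7), use Lemma 4.3 with $\mathscr H=\mathscr F_n$ and $K=\mathbb R^d$. In both cases let $\eta\to0$. ∎

### 4. Upper bounds

We run Algorithm 1 and work on $\{U\in\mathcal U\}$. Consider the visits begun while $U$ is eligible, that is, while $l(U)$ does not exceed the current step.

Let $J^0$ be the number of coefficients read in such visits to remote rays. By (11) these visits have bounded level, so $J^0<\infty$ almost surely. Let $J_j$ be the number read in such visits to the other rays while $l(U)=j$.

**Lemma 4.4:** *For $0<q_0<q$, we have $\mathbb E[J_j^{q_0};U\in\mathcal U]\le Cb_0^{dq_0}$.*

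**Proof:** Let $(l,u)$ be a visit counted in $J_j$, and put $i=\min(i(u),l)$. The selection rule gives $u\in\mathcal C_{i,j,l}$.

We claim that $j\ge i-k_0$. Suppose not. Level $i-1$ is open for $u$, through a completed visit $(l',u')$. Then $|A^{i-1}(u'-U)|<r_0+1$, and so $|A^j(u'-U)|<1$. Level $j$ would be open for $U$, a contradiction.

For fixed $(i,j,l)$, a maximal 1-separated set is also a 1-net. So all these visits together read at most $Cb_0^d(1+l-i)V_{i,j,l}$ coefficients at the levels $i-k_0\le r\le l$.

Now let $n_0\le r<i-k_0$. Level $i-k_0-1$ is open for $U$. Hence every $g_z$ with $|z-A^rU|\le b-\Lambda^{r-i+k_0+1}$ has been read already. At level $r$, the visit asks only for $g_z$ with $|z-A^rU|\le b+r_0\Lambda^{r-i}$. New readings at these levels therefore come from pairs $(r,z)$ with $n_0\le r\le i$ and

$$\big||z-A^rU|-b\big|\le C\Lambda^{r-i}.$$

Let $G_i$ be the number of such pairs. Given $U$, each $r$ has at most $Cb_0^d$ candidates $z$. Since $b$ is uniform, each qualifies with probability at most $C\Lambda^{r-i}$. By Minkowski's inequality, $\|G_i\|_{L^a}\le C_ab_0^d$ for every $a\ge1$.

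Altogether,

$$J_j\le\sum_{n_0\le i\le j+k_0}\ \sum_{l\ge i}\big(Cb_0^d(1+l-i)+G_i\big)V_{i,j,l}.$$

Bound each term by Hölder's inequality and (10), with an exponent between $q_0$ and $q$. Sum by Minkowski's inequality if $q_0\ge1$, and by subadditivity of $x^{q_0}$ otherwise. ∎

Call step $n\ge n_0$ *late* if $U\in\mathcal U$ and $l(U)\le n$ at its end. A late step spends its whole budget on readings counted in $J^0$ or in some $J_j$ with $j\le n$.

Let $K$ be the set of points all of whose coefficients have been read by step $n$. Let $\hat u_n$ maximize $\Gamma_n$ to within 1 among the rays with $l(u)>n$, and be a fixed point of $\mathcal U$ if there are none.

Suppose that $U\in\mathcal U$ and that step $n$ is not late. Then $\Gamma_n(\hat u_n)\ge\Gamma_n(U)-1$. Also $X_r\in K$ whenever $n_0\le r\le n$ and $|\zeta_r|\le b_0-r_0-1$. Lemma 4.3 with $k=\lceil b_0^2\rceil$, together with (13), gives

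$$\mathbb E\|\hat\pi_n-\pi_n\|_{\rm TV}\le4\mathbb P(U\notin\mathcal U)+4\mathbb P(n\text{ is late})+Ce^{-cb_0^2}+o(1) \tag{14}$$

as $n\to\infty$. Moreover, $|(\hat\pi_n-\pi_n,\phi)|^p\le2^p\|\hat\pi_n-\pi_n\|_{\rm TV}$. It remains to count the late steps.

*Upper bound in (c).* Choose $q_0,q$ with $\max(1,\rho-\varepsilon)<q_0<q<\rho$, and let $N_n=N$. Consider a maximal run $n_1,\dots,n_2$ of late steps in $[n_0,T]$. At its start, $l(U)\ge n_1$. So its $N(n_2-n_1+1)$ readings are counted in $J^0$ or in $J_{n_1},\dots,J_{n_2}$. The terms with $J_j\le N/2$ account for at most half of them. Summing over the runs,

$$\#\{\text{late steps}\le T\}\le\frac2N\Big(J^0+\sum_{j\le T}J_j1_{\{J_j>N/2\}}\Big).$$

Since $\mathbb E[\min(1,J^0/T);U\in\mathcal U]\to0$, Lemma 4.4 gives

$$\limsup_T\frac1T\sum_{n\le T}\mathbb P(n\text{ is late})\le C(b_0^d/N)^{q_0}.$$

Take $b_0=r_0+1+\log N$, and take $\eta$ with $\mathbb P(U\notin\mathcal U)\le N^{-\rho}$. Then (14) gives $\mathcal E_p\le N^{-\rho+\varepsilon}$ for large $N$.

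*Part (b).* Put $\alpha=1/\rho-1+\varepsilon$, and choose $q_0<q<\rho\le1$ with $1/q_0<1+\alpha$. By Lemma 4.4,

$$\mathbb E\Big[\Big(\sum_{j\le T}J_j\Big)^{q_0};U\in\mathcal U\Big]\le Cb_0^{dq_0}T.$$

So on $\{U\in\mathcal U\}$, $J^0+\sum_{j\le T}J_j=o(T^{1+\alpha})$ in probability. Any $T'$ late steps use at least $c(T')^{1+\alpha}$ readings. Hence the fraction of late steps tends to zero in probability. Take $\eta$ small and $b_0$ large in (14).

### 5. Lower bounds

Put $v=e^{2R/m}$, $\theta=\rho/(1+\rho)$, $\mu=mS\theta/(2v)$, and

$$\beta_j=\tfrac12\big(|Y_j|^2/v-|Y_j-h(X_j)|^2\big),\qquad\text{so that}\qquad \frac{\varphi_1(Y_j-h(X_j))}{\varphi_v(Y_j)}=e^{R+\beta_j}. \tag{15}$$

Since $1+S-v=S\theta$, the formula for a Gaussian quadratic form gives

$$\mathbb Ee^{t\beta_j}=\big(1-(S/v)\,t(t+\theta)\big)^{-m/2}$$

for $t$ in a neighbourhood of $[-\theta,0]$. At $t=-\theta$ this equals 1 and has derivative $-\mu$. By Cramér's theorem, a sum of $k$ independent copies of $\beta_j$ is at most $-\mu k$ with probability

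$$p_k=e^{-\theta\mu k+o(k)}. \tag{16}$$

Call the block $(\tau,\tau+k]$ *misleading* if $\sum_{\tau<j\le\tau+k}\beta_j\le-\mu k$.

Let $\mathcal S_\tau$ be the event that $|X_j-X_i|>r_0$ whenever $j>\tau$ and $1\le i<j$. The vector $\Pi(X_j-X_i)$ contains the independent summand $(A^{j-1}-A^{i-1})\Pi\xi_1$. So its density on $E_+$ is at most $Ce^{-Rj}$, and

$$\mathbb P(\mathcal S_\tau^c)\le Ce^{-R\tau/2}.$$

Given a signal in $\mathcal S_\tau$, the pairs $(h(X_j),Y_j)$, $j>\tau$, are i.i.d. Disjoint blocks after $\tau$ are then misleading independently, each with probability $p_k$.

**Lemma 4.5:** *Let $n>\tau+k$. Let $\mathcal B$ be an event, determined by $(h(X_j),Y_j)_{j\le\tau+k}$, on which $(\tau,\tau+k]$ is misleading. Suppose that a filter with budget $(N_t)$ computes a set $\mathcal A$ at step $n$, and that every possible value $\mathsf A$ of this set satisfies*

$$\sup_x\mathbb P(X_n\in\mathsf A\mid X_{\tau+k}=x)\le1/2. \tag{17}$$

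*Then*

$$\mathbb P(\mathcal B,\ X_n\notin\mathcal A)\ge\tfrac12\mathbb P(\mathcal B)-Ce^{-R\tau/2}-Ce^{-\mu k}\sum_{t\le n}N_te^{-R(\tau-t)_+}. \tag{18}$$

**Proof:** Let $H$ be the event that some evaluation up to step $n$ falls within $r_0$ of some $X_j$ with $\tau+k<j\le n$. Define $\mathbb P'$ by replacing the observations at these times with i.i.d. $N(0,(1+S)I_m)$ variables, independent of everything else.

Fix a signal in $\mathcal S_\tau$. Let $\mathcal I$ be the set of coefficients used at the points $X_j$, $\tau+k<j\le n$. The observations, the filter's randomness and the coefficients outside $\mathcal I$ have the same joint law under $\mathbb P$ and $\mathbb P'$. They determine $\mathcal B$, and they determine the run of the filter until $H$ occurs. Thus

$$\mathcal S_\tau\cap\mathcal B\cap\big(H\cup\{X_n\in\mathcal A\}\big)$$

has the same probability under both laws.

Under $\mathbb P'$, the triple $(1_{\mathcal B},\mathcal A,X_{\tau+k})$ is independent of the later signal noise. By (17),

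$$\mathbb P(\mathcal B,\ X_n\in\mathcal A)\le\mathbb P(\mathcal S_\tau^c)+\tfrac12\mathbb P(\mathcal B)+\mathbb P'(\mathcal B\cap H).$$

Define $\mathbb Q$ from $\mathbb P'$ by also replacing the observations in the block with independent $N(0,vI_m)$ variables. By (15), $d\mathbb P'/d\mathbb Q\le e^{(R-\mu)k}$ on $\mathcal B$.

Under $\mathbb Q$, a point evaluated at step $t$, together with $X_{t\wedge\tau}$, is independent of the signal noise after time $t\wedge\tau$. Given both, $\Pi X_j$ has density at most $Ce^{-R(j-t\wedge\tau)}$. Summing over $j>\tau+k$ and over all evaluations,

$$\mathbb Q(H)\le Ce^{-Rk}\sum_{t\le n}N_te^{-R(\tau-t)_+}.$$

Since $\mathbb P'(\mathcal B\cap H)\le e^{(R-\mu)k}\mathbb Q(H)$, we obtain (18). ∎

Take a unit vector $e_+\in E_+$ and a small $\omega>0$. Set

$$\phi(x)=\cos(\omega\langle e_+,x\rangle),\qquad\mathcal A=\{x:|\phi(x)-(\hat\pi_n,\phi)|\le1/4\}.$$

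Given $X_{\tau+k}$, the angle $\omega\langle e_+,X_n\rangle$ is Gaussian with standard deviation at least $c\,\omega\Lambda^{n-\tau-k}$. When this is large, the angle is nearly uniform modulo $2\pi$. The cosine of a uniform angle lies in a given interval of length $1/2$ with probability at most $1/3$. So (17) holds once $\omega\Lambda^{n-\tau-k}$ is large.

By (6) with $r=\omega^{-1/2}$, we have $\limsup_n\mathbb E|\phi(X_n)-(\pi_n,\phi)|\le C\omega^c$. If $X_n\notin\mathcal A$ and $|\phi(X_n)-(\pi_n,\phi)|\le1/8$, the filter errs by at least $1/8$. Therefore

$$\liminf_n\mathbb E|(\hat\pi_n-\pi_n,\phi)|^p\ge8^{-p}\Big(\liminf_n\mathbb P(X_n\notin\mathcal A)-C\omega^c\Big). \tag{19}$$

*Part (a).* Since $1/\theta=1+1/\rho>2+\alpha$, we can choose $\varepsilon'>0$ with $(1-\varepsilon')/\theta>2+\alpha$. Let $k=\lceil(1-\varepsilon')\log n/(\theta\mu)\rceil$. By (16), $p_k=n^{-1+\varepsilon'+o(1)}$.

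For large $n$, place at least $n/(4k)$ disjoint blocks in $(n/3,2n/3]$. With probability tending to 1, one of them is misleading. For each block, apply (18) to the event that it is the first misleading one. These events are disjoint, so

$$\mathbb P(X_n\notin\mathcal A)\ge\tfrac12-o(1)-O(n^{2+\alpha}e^{-\mu k})=\tfrac12-o(1).$$

For a small fixed $\omega$, (19) gives $\mathcal E_p\ge8^{-p-1}$.

*Lower bound in (c).* Choose $\varepsilon'>0$ with $\varepsilon'\rho<\varepsilon$. Put

$$k=\Big\lceil\frac{(1+\varepsilon')\log N}{(1-\theta)\mu}\Big\rceil,\qquad\tau=n-k-\lceil\log^2N\rceil.$$

Since $\theta/(1-\theta)=\rho$, (16) gives $p_k=N^{-(1+\varepsilon')\rho+o(1)}$ as $N\to\infty$. Let $\mathcal B$ be the event that the block is misleading. The last term in (18) is at most

$$CN(\log^2N)e^{-\mu k}=p_kN^{-\varepsilon'+o(1)}.$$

Take $\omega=N^{-a}$, with $a$ so large that $\omega^c=o(p_k)$. Condition (17) then holds for large $N$. For such $N$, let $n\to\infty$ in (18) to get $\liminf_n\mathbb P(X_n\notin\mathcal A)\ge p_k/3$. By (19), for large $N$ every filter with budget $N$ has

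$$\mathcal E_p\ge8^{-p}p_k/4\ge N^{-\rho-\varepsilon}.$$

This completes the proof of Theorem 3.2. ∎

## 5. Example

Take $d=m=1$ and $F\Delta t=\log2$, so that the state doubles between observations. Then $\rho=S/3-1$. For small process noise, the results read as follows. The exponents in the last column hold up to the $\varepsilon$ of Theorem 3.2.

| $S$ | $\rho$ | Optimal filter | Filters with a budget |
|---|---|---|---|
| 4 | $1/3$ | stable | about $n^2$ evaluations at step $n$ are necessary and sufficient |
| 5 | $2/3$ | stable | about $n^{1/2}$ evaluations at step $n$ are necessary and sufficient |
| 7.5 | $3/2$ | stable | constant budget $N$ gives optimal error about $N^{-3/2}$ |

In the last row, the Monte Carlo bound can be maintained for $p=2$ but not for $p=4$. The theoretical FPF satisfies it for every $p$ in all three rows.

## 6. Conclusion

For a hyperbolic unstable linear signal with small process noise and a Gaussian random sensor, stability of the optimal filter does not imply that it can be approximated in real time. A bounded number of sensor evaluations per observation suffices when $S>2(e^{2R/m}-1)$. It does not suffice when $S$ lies strictly between half this value and this value, although the optimal filter is stable there. In that range, no gain approximation of bounded cost gives the FPF the long-run accuracy of its theoretical version.

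We have not settled the critical case $\rho=1$ with constant budget, or the exponent at large process noise. Nor have we shown that the upper bounds can be achieved with bounded arithmetic per step.

## Appendices

### Appendix 1. Proof of Theorem 3.3

*The optimal error is bounded.* It suffices to construct one $\mathscr F_n$-measurable estimate with bounded mean squared error. We use a tournament of pairwise tests, as in Birgé (2006).

Put $a=\|A\|>1$. Choose the following constants in order.

1. Choose $\varepsilon_1>0$ with $2a^{2d}\varepsilon_1^{1/4}\le a^{-5}$.
2. Choose $r_1$ with $\mathbb P(|W_1|>r_1-1)\le\varepsilon_1/2$.
3. Let $S$ be so large that $\rho>0$ and $N(0,SI_m)$ gives mass at most $\varepsilon_1$ to every ball of radius $r_1$.
4. Choose $\delta<1/2$ with $\mathbb P(|h(x)-h(x')|>1)\le\varepsilon_1/2$ whenever $|x-x'|\le2\delta$.

By Lemma 2.1, for small $\sigma$ and any set $I$ of $k$ times, $\mathbb P(\nu(I)>k/4)\le2^k\varepsilon_1^{k/4}$.

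Take a cubic lattice in $E_+$ that comes within $\delta$ of every point. Let $x^*$ be its nearest point to $A^nU$. A lattice point $x$ *matches* at time $j$ if $|Y_j-h(A^{j-n}x)|\le r_1$.

For two distinct lattice points, define their *scale* $k\in\mathbb Z$ by $a^{2k}\le|x-x'|<a^{2k+2}$. The one whose image under $A^{-k}$ has larger norm is *outer*, with ties broken by a fixed rule. The outer point wins if $1\le k\le n$ and it matches at no fewer than half of the times in $(n-k,n]$. Otherwise the other point wins.

Let $D(x)$ be the largest distance from $x$ to a point that beats it, or zero if there is none. It is finite, since very distant points are outer and lose. Let $\tilde x_n$ minimize $D$. If $\tilde x_n\ne x^*$, one of them beats the other, so in all cases

$$|\tilde x_n-x^*|\le D(x^*).$$

At scale $k\ge1$, the images of the two points under $A^{-k}$ are at least $a^k$ apart. The outer image therefore has norm at least $a^k/2$. If $k>n$, then $x^*$ can lose only by being outer. This forces $|U|+1\ge a^k/2$, which has probability at most $Ca^{-5k}$.

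Now let $k\le n$ exceed a suitable constant, and consider the times $j\in(n-k,n]$. By (4), the position $A^{j-n}x$ of the outer point is more than $r_0$ from its own earlier positions. It is also more than $r_0$ from the other point's current and earlier positions. Condition on a signal with at most $k/4$ times in this window that are not calm.

- If $x^*$ is outer, its mismatches at calm times are independent, each of probability at most $\varepsilon_1$. A loss requires at least $k/4$ of them.
- If the rival is outer, it matches at each calm time with conditional probability at most $\varepsilon_1$, given the earlier calm outcomes. A win requires at least $k/4$ such matches.

Either event has probability at most $2^k\varepsilon_1^{k/4}$. There are at most $Ca^{2dk}$ rivals at scale $k$. Adding the probability of the excluded signals, $x^*$ is beaten at scale $k$ with probability at most $Ca^{-5k}$. Hence

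$$\mathbb ED(x^*)^2\le C+C\sum_{k\ge1}a^{4k}a^{-5k},$$

uniformly in $n$. Since $|X_n-x^*|\le|\zeta_n|+\delta$, the first assertion follows.

*Every filter with budget $e^{o(n)}$ diverges.* Fix a small $\varepsilon>0$. Choose $\varepsilon'\in(0,\varepsilon)$ with $\theta\mu\varepsilon'<R\varepsilon/2$, and put $\tau=\lceil\varepsilon n\rceil$ and $k=\lceil\varepsilon'n\rceil$.

Given $X_{\tau+k}$, the state $X_n$ is Gaussian, with standard deviation at least $c\|A^{n-\tau-k-1}\|$ in some direction. So for small $c'$, the ball $\mathcal A$ around $\hat x_n$ of radius $c'\|A^{n-\tau-k-1}\|$ satisfies (17).

Let $\mathcal B$ be the event that the block is misleading. By (16) and $\theta<1$, both error terms in (18) are $o(p_k)$. Thus, for large $n$,

$$\mathbb E|\hat x_n-X_n|^2\ge c\,p_k\|A^{n-\tau-k-1}\|^2\ge\exp\big(2t_n\max_i\operatorname{Re}\lambda_i-C\varepsilon n\big).$$

Let $\varepsilon\to0$. ∎

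### Appendix 2. A technical lemma

We need a Rosenthal-type inequality whose leading constant is close to 1.

**Lemma A.1:** *Let $q>1$ and $\kappa>1$. There is $C=C(q,\kappa)$ such that, for finitely many independent nonnegative $Z_i\in L^q$,*

$$\Big\|\sum_iZ_i\Big\|_{L^q}\le\kappa\sum_i\mathbb EZ_i+C\Big(\sum_i\mathbb EZ_i^q\Big)^{1/q}.$$

**Proof:** Let $Z=\sum_iZ_i$ and $x=\|Z\|_{L^q}$. Use the inequality $(u+v)^{q-1}\le\kappa u^{q-1}+Cv^{q-1}$ with $u=Z-Z_i$ and $v=Z_i$. By independence,

$$x^q=\sum_i\mathbb E[Z_iZ^{q-1}]\le\kappa\Big(\sum_i\mathbb EZ_i\Big)x^{q-1}+C\sum_i\mathbb EZ_i^q.$$

Finally, $x^q\le a_1x^{q-1}+a_2$ implies $x\le a_1+a_2^{1/q}$. ∎
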